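# Receding Horizon Control of 2D Navier–Stokes Flows with Localized Actuators: The Worst-Case Prediction Horizon Is Doubly Exponential in the Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon control (RHC) without terminal costs or constraints locally stabilizes two-dimensional Navier–Stokes flows if there are enough localized actuators and the prediction horizon is long enough. We determine the worst-case order of this horizon among reference flows with $\|\hat y\|_{L^\infty}\le\nu\,\mathrm{Re}$. For every smooth bounded domain, every non-dense control region and all large $\mathrm{Re}$, we construct a forced steady flow at which RHC is unstable for all horizons up to $\nu^{-1}\exp(e^{c\,\mathrm{Re}})$. The same flow works for every orthonormal family of actuators in the region, however large. We require only that, in viscous units, the control weight is not exponentially small and the sampling time is neither exponentially small nor exponentially large. Conversely, with $e^{C\mathrm{Re}}$ indicator actuators in a rectangle, a horizon of order $\nu^{-1}\exp(e^{C\mathrm{Re}})$ locally stabilizes every reference trajectory in the class, up to an explicit dependence on the weight and the sampling time.

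**Keywords:** receding horizon control, 2D Navier–Stokes equations, localized actuators, prediction horizon, quantitative unique continuation

**MSC Classification:** 93C20, 35Q30, 93D20, 35B60

## 1 Introduction

We ask how far ahead a receding horizon controller must look in order to stabilize the system

$$
\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\sum_{i=1}^N u_i\,a_i+\hat f,\qquad \nabla\cdot y=0\quad\text{in }(0,\infty)\times\Omega. \tag{1}
$$

The domain $\Omega\subset\mathbb R^2$ is bounded, connected and smooth. The target $\hat y$ solves (1) with $u=0$, and $y=\hat y$ on $\partial\Omega$. An *actuator family* is an orthonormal family $a_1,\dots,a_N$ in $L^2(\Omega;\mathbb R^2)$ whose members vanish outside a fixed open set $\omega\subset\Omega$. We assume that $\Omega\setminus\overline\omega\neq\emptyset$. The size of the target is measured by a Reynolds number $\mathrm{Re}\ge1$ such that

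$$
\|\hat y\|_{L^\infty((0,\infty)\times\Omega)}\le\nu\,\mathrm{Re}. \tag{2}
$$

For $v=y-\hat y$ and a weight $\beta>0$, the performance index is

$$
J_T(u;t_0,v_0)=\int_{t_0}^{t_0+T}\ell(v,u)\,dt,\qquad \ell(v,u)=\tfrac12\|v\|_{L^2}^2+\tfrac\beta2|u|^2,\qquad v(t_0)=v_0.
$$

Its infimum over $u$ is denoted by $V_T(t_0,v_0)$.

> **Algorithm 1: RHC($\delta,T$).** The inputs are a sampling time $\delta>0$ and a prediction horizon $T\ge\delta$. At each time $t_i=i\delta$:
> 1. Choose a minimizer of $J_T(\,\cdot\,;t_i,v_{rh}(t_i))$.
> 2. Apply it on $[t_i,t_{i+1})$. This defines $u_{rh}$ and $v_{rh}$ on that interval.

Azmi, Frei and Sauer [1, Theorem 2] study this algorithm for *grid actuators*. Here $\omega$ is a rectangle cut into $d\times d$ equal cells, and each cell carries one normalized indicator function per velocity component. For regular $\hat y$ and large $d$, they show that there are $T^*$ and $\alpha>0$ such that every $T\ge T^*$ gives

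$$
\|v_{rh}(t)\|_{L^2}^2\le c_He^{-\zeta t}\|v_0\|_{L^2}^2,\qquad \alpha J_\infty(u_{rh};0,v_0)\le V_T(0,v_0) \tag{3}
$$

for all small $v_0$, with some $c_H,\zeta>0$. They do not estimate $T^*$. Their experiments succeed with horizons of order one, which suggests that a moderate bound might hold. We show that under (2) it does not.

**Theoretical result.** Fix $\beta$ and $\delta$, let $\nu$ be small, and consider targets with $|\hat y|\le1$. There is a forced steady target at which Algorithm 1 is unstable for every actuator family and every $T\le\exp(e^{c/\nu})$. With grid actuators, $d\ge e^{C/\nu}$ and $T\ge\exp(e^{C/\nu})$, the estimates (3) hold for every target.

### 1.1 Related Work

Barbu, Rodrigues and Shirikyan [5] stabilized Navier–Stokes trajectories by finitely many localized controls. Receding horizon versions are given in [1, 2], and in [3] for parabolic equations. Sufficient horizons in terms of a controllability bound are due to Grüne [12] and to Reble and Allgöwer [19]. The sharpness results in that theory concern the abstract class of all systems obeying the bound. Horizon lower bounds for finite-dimensional non-minimum-phase systems appear in [21]. We know of no earlier lower bound on the horizon in terms of the Reynolds number.

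For scalar convection–diffusion equations, localized null controls on a unit time interval cost at most $e^{C\mathrm{Re}^2}$ [18, Theorem 3.7]. The Oseen system is more delicate. Unique continuation was proved by Fabre and Lebeau [9]. In the quantitative version of Badra, Caubet and Dardé [4, Theorem 1.2], the constant is doubly exponential in norms of the coefficients. Our example shows that a double exponential in $\|\hat y\|_{L^\infty}$ is a property of the equation itself.

The construction switches repeatedly to faster decaying modes. This idea comes from the examples of Pliś and Miller, reviewed in [16], and of Meshkov [17]. Duyckaerts, Zhang and Zuazua [8] used Meshkov's example to prove that observability constants for systems with potentials are optimal. Krymskii, Logunov and Pagano [16] obtained doubly exponential decay on $\mathbb T^2\times\mathbb R$ by varying the principal coefficients. In our problem the principal part is fixed, and the only free coefficient is one real stream function. We therefore add a gluing argument in the spirit of Corvino [6] and the Lie saturation method of Jurdjevic and Kupka [14].

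### 1.2 Contributions

- We construct steady planar flows satisfying (2) with an adjoint Oseen eigenfunction of relative size at most $\exp(-e^{c\mathrm{Re}})$ on $\omega$ (Theorem 1).
- We deduce nonlinear instability of RHC for all horizons below a doubly exponential threshold, uniformly in the actuators, for $\beta$ and $\delta$ in an exponentially wide range (Theorem 2). The proof needs no information about the other unstable modes of the flow.
- We prove an upper bound of the same order for grid actuators and all bounded trajectories (Theorem 3). The exponential number of actuators used there is also necessary if one family has to serve all these trajectories (Corollary 1).

### 1.3 Organization of the Paper

Section 2 fixes the notation. Section 3 contains the results on RHC. The reference flows are built in Section 4, and Section 5 concludes. The control cost estimate behind the upper bound is proved in the appendix.

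## 2 Preliminaries

### 2.1 Notations and Functional Spaces

Let $H$ and $V$ be the closures of the divergence-free test fields in $L^2$ and $H^1_0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2$, and set $\|v\|_V=\|\nabla v\|$. The Leray projection is $\Pi$. The Stokes operator is $\mathcal A$, and its eigenvalues satisfy $\lambda_j\ge cj$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$ and $\omega$ and may change from line to line.

### 2.2 Translated system

The substitution $(t,v,\hat y,u)\mapsto(\nu t,v/\nu,\hat y/\nu,u/\nu^2)$ turns $(\nu,\beta,\delta,T)$ into $(1,\nu^2\beta,\nu\delta,\nu T)$. **We take $\nu=1$ wherever $\nu$ is not displayed.** Then

$$
\partial_tv+\mathcal Av+\mathcal Bv+\mathcal N(v)=\mathbf Bu, \tag{4}
$$

where

$$
\mathcal N(v)=\Pi(v\cdot\nabla)v,\qquad \mathbf Bu=\sum_iu_i\Pi a_i,\qquad \langle\mathcal Bv,w\rangle=-\big(v,(\nabla w+\nabla w^\top)\hat y\big).
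$$

The *linear system* is (4) without $\mathcal N$. Well-posedness and the existence of minimizers are shown in [1, Propositions 1 and 2]. Our results hold for every choice of minimizers in Algorithm 1.

If $\|\hat y\|_{L^\infty}\le R$, then

$$
\|\mathcal Bv\|_{V'}\le2R\|v\|,\qquad \langle(\mathcal A+\mathcal B)v,v\rangle\ge\tfrac12\|v\|_V^2-\tfrac12R^2\|v\|^2. \tag{5}
$$

Testing either system with $(t-t_1+\tau)v$ gives

$$
\|v(t_1)\|^2\le\int_{t_1-\tau}^{t_1}\big((\tau^{-1}+R^2+1)\|v\|^2+|u|^2\big)\,dt. \tag{6}
$$

By a *steady flow* we mean a divergence-free field $\hat y\in H^2$ with compact support in $\Omega\setminus\overline\omega$. It solves (1) with $\hat f=-\Delta\hat y+(\hat y\cdot\nabla)\hat y\in L^2$, and it satisfies the regularity assumption (RA) of [1].

An *adjoint mode of rate $\mu$* is a field $w\in V\cap W^{1,\infty}$ with $\|w\|=1$ and

$$
\Delta w+(\nabla w+\nabla w^\top)\hat y+\nabla\pi=\mu w. \tag{7}
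$$

Every solution of (4) then satisfies

$$
\tfrac{d}{dt}(v,w)=\mu(v,w)+(\mathbf Bu,w)+((v\cdot\nabla)w,v),\qquad |(\mathbf Bu,w)|\le|u|\,\|w\|_{L^2(\omega)}. \tag{8}
$$

For the linear system the quadratic term is absent.

## 3 Stabilizability of RHC

The obstruction is a slowly growing mode that can hardly be seen from $\omega$.

**Theorem 1.** *There is $c_0>0$ such that the following holds for all large $\mathrm{Re}$.*

*(a) For every $\mu\in[0,e^{-\mathrm{Re}}]$, some steady flow satisfying (2) has an adjoint mode of rate $\mu$ with $\|w\|_{L^2(\omega)}\le\exp(-e^{c_0\mathrm{Re}})$.*

*(b) For every actuator family with $N\le e^{c_0\mathrm{Re}}$, some steady flow satisfying (2) has an adjoint mode of rate $0$ that is orthogonal to all $a_i$.*

*Proof.* See Section 4. ∎

Part (a) does not immediately give instability. The flow may have other unstable modes, and the very large controls spent on them could also move the hidden mode. We exclude this by a resolvent estimate in the norm defined by the value function.

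**Lemma 1.** *Let $n\ge2$. Let $\Phi$ be an operator on a complex Hilbert space with $\|\Phi\|\le e^n$, and suppose that its restriction to a closed subspace of codimension at most $n$ has norm at most $1/4$. Then $\Phi$ has at most $Cn^2$ spectral points in $|z|\ge3/4$. Moreover,*

$$
\|(z-\Phi)^{-1}\|\le e^{Cn^3}\quad\text{if }\tfrac78\le|z|\le2\text{ and }\operatorname{dist}(z,\operatorname{spec}\Phi)\ge e^{-n}.
$$

*Proof.* Write $\Phi=\Phi_0+\Phi_1$ with $\|\Phi_0\|\le1/4$ and $\operatorname{rank}\Phi_1\le n$, and put $F=(z-\Phi_0)^{-1}\Phi_1$. The function $\det(I-F)$ is holomorphic in $\xi=1/(2z)$ on the unit disc. It equals $1$ at $\xi=0$, is bounded by $e^{Cn^2}$, and vanishes exactly at the spectral points. By Jensen's formula it has at most $Cn^2$ zeros in $|\xi|\le2/3$.

Divide by the Blaschke product of these zeros in the disc $|\xi|<2/3$. By Harnack's inequality the quotient has modulus at least $e^{-Cn^2}$ for $|\xi|\le4/7$. At the given $z$, each Blaschke factor has modulus at least $ce^{-n}$. Thus $|\det(I-F)|\ge e^{-Cn^3}$. The claim follows from $\|(I-F)^{-1}\|\le(1+\|F\|)^{2n}/|\det(I-F)|$. ∎

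For a steady flow, let $(v^*,u^*)$ minimize $J_T(\cdot;0,v)$ subject to the linear system. The linear one-step map of RHC is $\Phi v=v^*(\delta)$.

**Proposition 1.** *There is $b\ge1$ such that the following holds for all large $M$. Let $\hat y$ be a steady flow with $\|\hat y\|_{L^\infty}\le M$. Suppose that it has an adjoint mode of rate $\mu=e^{-M}$ with $\|w\|_{L^2(\omega)}\le\exp(-M^b)$. If*

$$
\beta\ge M^{-1},\qquad M^{-1}\le\delta\le M,\qquad\delta\le T\le e^M,
$$

*then, for every actuator family, $\Phi$ is compact on $H$ and has spectral radius greater than $1$.*

*Proof.* We complexify all spaces. Let $S(t)$ be the uncontrolled linear semigroup, so that $\|S(t)\|\le e^{M^2t/2}$. Define the Hilbert norm

$$
|v|_T^2=\int_0^T\big(\|v^*\|^2+\beta|u^*|^2\big)\,dt,
$$

and let $H_T$ be the completion of $H$ in this norm.

**Step 1: smoothing.** By (6), $\|v^*(t)\|\le2M|v|_T$ for $1/(2M)\le t\le T$. Apply Duhamel's formula for the Stokes semigroup on $[\delta-1/(2M),\delta]$ and use the first bound in (5). This gives

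$$
\|\mathcal A^{1/4}\Phi v\|\le M^C|v|_T. \tag{9}
$$

Hence $\Phi$ is compact on both $H$ and $H_T$, with the same nonzero eigenvalues. Continuing $u^*$ by zero on $(T,T+\delta)$ shows that

$$
|\Phi v|_T^2\le\big(1+4M^2\delta e^{M^2\delta}\big)|v|_T^2.
$$

**Step 2: contraction outside a few directions.** By the trace formula for the growth of $n$-dimensional volumes [20, Chapter V] and (5), the product of the $n$ largest singular values of $S(t)$ is at most

$$
\exp\Big(-\tfrac t2\sum_{j\le n}(\lambda_j-M^2)\Big).
$$

So for each $t>0$ there is a closed subspace of codimension at most $CM^2$ on which $\|S(t)v\|\le e^{-2M^2t}\|v\|$.

Intersect these subspaces over the times $t=2^jM^{-2}\le T$, $j\ge0$. The intersection $E$ has codimension at most $CM^3$. For $v\in E$, the bound on $\|S\|$ between consecutive dyadic times gives $\|S(t)v\|\le Ce^{-M^2t/2}\|v\|$ on $[0,T]$. Hence $|v|_T\le\|v\|$ on $E$.

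Suppose that $\Phi v$ lies in $E$ and is orthogonal to the first $n$ Stokes eigenfunctions. Then (9) gives $|\Phi v|_T\le\lambda_n^{-1/4}M^C|v|_T$, which is at most $|v|_T/4$ when $n$ is a suitable power of $M$. Thus Lemma 1 applies to $\Phi$ on $H_T$, and also to $S(1)$ on $H$, with some $n\in[M^3,M^C]$.

**Step 3: a cheap initial state that excites the mode.** By Lemma 1, some circle with centre $e^\mu$ and radius in $[\mu,2\mu]$ stays at distance at least $\mu M^{-C}$ from the spectrum of $S(1)$. Integrating over this circle, set

$$
v_0=\frac1{2\pi i}\oint(z-S(1))^{-1}w\,dz.
$$

Since $S(1)^*w=e^\mu w$, we have $(v_0,w)=1$. Lemma 1 also gives $\|S(j)v_0\|\le e^{3\mu j}\exp(M^C)$ for integers $j\ge0$. As $\mu T\le1$, comparison with the zero control yields $|v_0|_T\le\exp(M^C)$.

**Step 4: conclusion.** Put $z=e^{\mu\delta}$. By (8), every $v\in H$ satisfies

$$
|((z-\Phi)v,w)|\le2\sqrt{\delta/\beta}\,\|w\|_{L^2(\omega)}|v|_T\le2M\exp(-M^b)|v|_T.
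$$

Suppose that the spectral radius is at most $1$. Then $z$ has distance at least $\mu\delta\ge e^{-2M}$ from the spectrum. Take $v=(z-\Phi)^{-1}v_0$ and apply Lemma 1 on $H_T$. We obtain $1\le\exp(M^C-M^b)$ with $C$ independent of $b$. This is false for $b>C$. ∎

We call Algorithm 1 *unstable* if there are $\eta>0$ and arbitrarily small initial states $v_0\in H$ from which every RH trajectory of the nonlinear system (4) reaches $\|v_{rh}(t)\|\ge\eta$. The main result is the following.

**Theorem 2.** *There are $c>0$ and $\mathrm{Re}_0$, depending only on $\Omega$ and $\omega$, with the following property. For all $\nu>0$ and $\mathrm{Re}\ge\mathrm{Re}_0$ there is a steady flow satisfying (2) at which Algorithm 1 is unstable for every actuator family and all parameters with*

$$
\nu^2\beta\ge e^{-c\mathrm{Re}},\qquad e^{-c\mathrm{Re}}\le\nu\delta\le e^{c\mathrm{Re}},\qquad\delta\le T\le\nu^{-1}\exp(e^{c\mathrm{Re}}).
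$$

*Proof.* Put $c=c_0/b$ and $M=e^{c\mathrm{Re}}$. Take the flow of Theorem 1(a) with $\mu=e^{-M}$. By Proposition 1, $\Phi$ has spectral radius $\varrho>1$. In the rest of the proof, constants may depend on all the data.

Comparison with $u=0$ shows that every minimizer $u$ of the nonlinear problem has $\|u\|_{L^2}=O(\|v_0\|)$. For controls of this size, $\mathcal N(v)=O(\|v_0\|^2)$ in $L^2(0,T;V')$. The linear and nonlinear states therefore differ by $O(\|v_0\|^2)$ in $C([0,T];H)$, and the costs differ by $O(\|v_0\|^3)$. The linear-quadratic cost is strongly convex, so $\|u-u^*\|_{L^2}=O(\|v_0\|^{3/2})$. Writing $v_j=v_{rh}(t_j)$, we get

$$
v_{j+1}=\Phi v_j+O(\|v_j\|^{3/2})
$$

as long as $v_j$ is small.

We finish with the standard instability argument, cf. [13, Section 5.1]. An eigenvector for an eigenvalue of modulus $\varrho$ provides a real $e\in H$ with $\|\Phi^je\|\asymp\varrho^j$. Also $\|\Phi^j\|\le C\varrho^{5j/4}$. For $v_0=\epsilon e$, induction and the discrete Duhamel formula give

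$$
\|v_j-\epsilon\Phi^je\|\le C(\epsilon\varrho^j)^{3/2}
$$

as long as $\epsilon\varrho^j$ is below a small constant. At the last such index, $\|v_j\|$ is bounded below independently of $\epsilon$. ∎

We turn to the matching upper bound.

**Proposition 2.** *Let $\omega$ be a rectangle with grid actuators and $d\ge e^{C\mathrm{Re}}$. Let $\hat y$ be divergence-free and satisfy (2). For all $t_0\ge0$ and $v_0\in H$, the linear system has a control with*

$$
\int_{t_0}^\infty\big(\|v\|^2+|u|^2\big)\,dt\le\exp(e^{C\mathrm{Re}})\|v_0\|^2.
$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *Let $\omega$ be a rectangle. There is $C=C(\Omega,\omega)$ such that the following holds for grid actuators with $d\ge e^{C\mathrm{Re}}$, all $\nu,\beta,\delta>0$, and every reference trajectory satisfying (2). If*

$$
\nu(T-\delta)\ge(1+\nu^2\beta)^2\Big(1+\frac1{\nu^2\beta}+\frac1{\nu\delta}\Big)\exp(e^{C\mathrm{Re}}),
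$$

*then (3) holds with $\alpha=1/2$ for all sufficiently small $v_0\in H$.*

*Proof.* We use the following result of linear-quadratic theory [11, 7]. Consider an exponentially bounded evolution family with a bounded input operator. If the minimum of $\int_{t_0}^\infty(\|v\|^2+|u|^2)$ is bounded by a multiple of $\|v_0\|^2$ uniformly in $t_0$, then it is attained by a uniformly bounded feedback, and the closed loop is uniformly exponentially stable.

Apply this feedback to (4). The fixed-point argument of [1, Appendix A] uses only these two properties and the boundedness of $\hat y$. It shows that, for small $v_0$, the nonlinear closed loop differs from the linear one by $O(\|v_0\|^2)$ in $L^2(t_0,\infty;H)$. Hence there is $r_s>0$ such that

$$
V_\infty(t_0,v_0)\le\gamma\|v_0\|^2\quad\text{for }\|v_0\|\le r_s,\qquad\gamma=(1+\beta)\exp(e^{C\mathrm{Re}}).
$$

The rest is relaxed dynamic programming [12, 19]. Put $C_\delta=2(\delta^{-1}+\mathrm{Re}^2+1+\beta^{-1})$ and $W_i=V_T(t_i,v_{rh}(t_i))$. Split $W_i=L_0+L_1$ into the costs of the optimal trajectory before and after $t_{i+1}$.

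Suppose that $C_\delta W_i\le r_s^2$. By (6), this trajectory has norm at most $r_s$ after $t_{i+1}$, and

$$
L_1\le\gamma\|v_{rh}(t_{i+1})\|^2\le\gamma C_\delta L_0.
$$

At some time in $[t_{i+1},t_i+T]$ its squared norm is at most $2L_1/(T-\delta)$. Switching to the feedback at that time gives

$$
W_{i+1}\le L_1+\frac{2\gamma L_1}{T-\delta}\le W_i-\tfrac12L_0\qquad\text{if }T-\delta\ge4\gamma^2C_\delta.
$$

In particular the smallness assumption persists. Summing over $i$ gives the second estimate in (3). Since $W_i\le(1+\gamma C_\delta)L_0$, the $W_i$ decay geometrically. The first estimate then follows from (6) and the energy inequality on each sampling interval. ∎

**Corollary 1.** *Let $\mathrm{Re}$ be large. For every actuator family with $N\le e^{c_0\mathrm{Re}}$ there is a steady flow satisfying (2) at which no choice of controls achieves the first estimate in (3) for all small $v_0$.*

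*Proof.* Use Theorem 1(b) and $v_0=\epsilon w$. Integrating (8) would give $\epsilon\le\|\nabla w\|_{L^\infty}c_H\epsilon^2/\zeta$ for all small $\epsilon>0$. ∎

**Remark 1.** For scalar equations, polynomially many localized actuators have been conjectured to suffice; see [15] and [18, Section 3.4]. By Corollary 1, no such bound holds uniformly over the planar flows satisfying (2).

## 4 Construction of the reference flow

Outside a small disc, the adjoint mode will be essentially a multipole of very high order $K$. Moving inward, we lower the order from $k$ to $k-2q$ across an annulus of width about $1/q$, using a flow of speed about $q^2/k$. With $q^2\approx k\log K$, the total width is bounded and the speed is $O(\log K)$. A fixed vortex closes the construction at the centre.

### 4.1 Stream Functions

In this section $z=re^{i\theta}$ is the space variable, $x=\log r$, and $\partial,\bar\partial$ are the complex derivatives. Write $w=\nabla^\perp\psi$ and $\hat y=\nabla^\perp Y$ with real $\psi$ and $Y$. In complex notation,

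$$
w=2i\bar\partial\psi,\qquad(\nabla w+\nabla w^\top)\hat y=8\,\bar\partial^2\psi\,\partial Y,\qquad\operatorname{curl}F=2\operatorname{Im}\partial F.
$$

The curl of (7) is therefore

$$
L_Y\psi:=\mathcal P\psi-\mathcal Q(Y,\psi)=\tfrac\mu{16}\Delta\psi,\qquad\mathcal P=\partial^2\bar\partial^2,\qquad\mathcal Q(Y,\psi)=\operatorname{Im}\bar\partial(\partial^2\psi\,\bar\partial Y). \tag{10}
$$

We consider solutions $(\psi,Y)\in H^5_{loc}\times H^3_{loc}$. The equation is linear in $\psi$, and the dilation $(\psi,Y)(\rho\,\cdot)$ solves it with $\rho^2\mu$ in place of $\mu$. It has divergence form, so the *flux* $\oint\partial_r(\Delta\psi-\mu\psi)\,ds$ is the same on all centred circles near which $Y=0$.

With $D=z\partial=\frac12(\partial_x-i\partial_\theta)$ and $\bar D=\frac12(\partial_x+i\partial_\theta)$, we have

$$
r^4\mathcal P=D(D-1)\bar D(\bar D-1),\qquad r^4\mathcal Q(Y,\psi)=\operatorname{Im}(\bar D-1)\big[D(D-1)\psi\cdot\bar DY\big]. \tag{11}
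$$

Thus $16r^4\mathcal P$ multiplies $e^{\sigma x+ij\theta}$ by $(\sigma^2-j^2)((\sigma-2)^2-j^2)$. Define

$$
X^m=\{\psi:e^{x/2}\psi\in H^m(\mathbb R\times\mathbb T)\}.
$$

On the line $\Re\sigma=-1/2$ the symbol is elliptic and has no zeros. Hence $r^4\mathcal P:X^{m+4}\to X^m$ is an isomorphism for every integer $m$. The $C^j$ norms below are also taken on the cylinder $\mathbb R\times\mathbb T$.

For integers $k\ge3$ we set

$$
\psi_k=r^{-k}\cos k\theta,\qquad A_k=\{1<r<1+1/k\}.
$$

The radial cutoff $\vartheta$ equals $1$ for $r\le1+1/(3k)$ and $0$ for $r\ge1+2/(3k)$. Its $j$-th derivatives are $O(k^j)$.

### 4.2 Exact Gluing

Let $g=\partial^2\psi_k=\frac12k(k+1)z^{-k-2}$, so that $|g|\asymp k^2$ on $A_k$. Let $\mathcal R$ be the space of real polynomials $h=h_0+h_1z+\bar h_1\bar z+h_2|z|^2$. For $h\in\mathcal R$, the biharmonic function

$$
\chi_h=\Re\Big[(h_0+\bar h_1\bar z)z^{-k}+\tfrac{k+1}{k-1}(h_1+h_2\bar z)z^{1-k}\Big]
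$$

satisfies $\partial^2\chi_h=gh$. Let $\mathcal K_k$ be the eight-dimensional space spanned by $\mathcal R$ and the $\chi_h$.

**Lemma 2.** *If $f\in H^1_0(A_k)$ is real and $L^2$-orthogonal to $\mathcal K_k$, then*

$$
f=\mathcal P\varphi-\mathcal Q(Z,\psi_k)
$$

*for some real $(\varphi,Z)\in H^5_0(A_k)\times H^3_0(A_k)$. The map $f\mapsto(\varphi,Z)$ can be chosen linear, with norm at most $k^C$.*

*Proof.* We first claim that every real $f\in H^m_0(A_k)$ orthogonal to $\mathcal R$ equals $\Re\,\partial^2S$ for a complex $S\in H_0^{m+2}(A_k)$, with a bound $k^C$.

Bogovskiĭ's operator is a bounded right inverse of the divergence, from mean-zero functions in $H_0^m$ to $H_0^{m+1}$ [10, Section III.3]. We transfer it from a fixed annulus to $A_k$ by radial stretching and the Piola transform, at a cost $k^C$. Fix a bump function $\eta$ in $A_k$ of width $\asymp1/k$ and integral $1$. Three applications of the operator give

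$$
f=\sum_{|\alpha|\le2}c_\alpha\nabla^\alpha\eta+\sum_{|\alpha|=3}\nabla^\alpha f_\alpha,\qquad f_\alpha\in H_0^{m+3}.
$$

Every real third derivative has the form $\Re\,\partial^2(c\,\partial+c'\bar\partial)$. Every real second derivative has the form $\Re(c\,\partial^2)+c'\Delta$. Hence $f-\Re\,\partial^2S$ is a combination of $\eta$, $\nabla\eta$ and $\Delta\eta$ for a suitable $S$. Testing against $\mathcal R$ shows that this combination is zero, which proves the claim.

Now write the given $f$ as $\Re\,\partial^2S$ with $S\in H_0^3$. For $h\in\mathcal R$,

$$
\int\Re(gS)\,h=\Re\int S\,\partial^2\chi_h=\int f\chi_h=0.
$$

By the conjugate of the claim, $\Re(gS)=\Re\,\bar\partial^2S'$ with $S'\in H_0^5$. Put

$$
\varphi=\Re(S'/g),\qquad Z=i(gS-\bar\partial^2S')/|g|^2.
$$

Both functions are real. Since $g$ is holomorphic, $S=\bar\partial^2(S'/g)-i\bar gZ$. Applying $\Re\,\partial^2$ gives $f=\mathcal P\varphi-\operatorname{Im}(g\,\bar\partial^2Z)$, as required. ∎

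**Lemma 3.** *There is $p$ such that the following holds for large $k$ and $0\le\mu\le k^{-p}$. Let $Y\in C_c^\infty(\{0<r<1\})$ satisfy $\|Y\|_{C^j}\le k^{j-2/3}$ for $0\le j\le3$. Let $(\psi^-,Y)$ solve (10) on $\{r_0<r<1+1/k\}$, where $0\le r_0<1$, and let $(\psi^+,0)$ solve it on $A_k$. Suppose that*

$$
\|\psi^\pm-\psi_k\|_{H^5(A_k)}\le k^{-p}.
$$

*Then there are $Z\in H_0^3(A_k)$ and $\varphi\in X^5$, both of norm at most $1$, with $\varphi=0$ for $r>1+1/k$, such that*

$$
\big(\vartheta\psi^-+(1-\vartheta)\psi^++\varphi,\ Y+Z\big)
$$

*solves (10) on $\{r_0<r<1+1/k\}$.*

*Proof.* **Step 1: inverting $L_Y$.** Let $\mathcal T=\mathcal P^{-1}\mathcal Q(Y,\cdot)$. By (11), $\|\mathcal T\|_{X^2\to X^3}\le C\|Y\|_{C^1}$. The identity $U\bar DY=\bar D(UY)-Y\bar DU$ also gives $\|\mathcal T\|_{X^3\to X^2}\le C\|Y\|_{C^0}$. Hence $\|\mathcal T^2\|_{X^2\to X^2}\le Ck^{-1/3}$, and $I-\mathcal T$ is invertible on $X^2$.

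For $m=2,3,4$, the operator $\mathcal T$ maps $X^m$ to $X^{m+1}$ with norm at most $k^C$. So $L_Y\xi=f$ has a solution, linear in $f$, with $\|\xi\|_{X^5}\le k^C\|r^4f\|_{X^1}$.

**Step 2: removing the outer tail.** Let $\mathcal F$ be the space of $f$ with $r^4f\in X^1$ and $f=0$ for $r>1+1/k$. For $f\in\mathcal F$, the function

$$
f-L_Y(\vartheta\xi)=\mathcal P((1-\vartheta)\xi)
$$

belongs to $H_0^1(A_k)$. It is orthogonal to $\mathcal K_k$ by integration by parts. There is no contribution from infinity, because $\xi\in X^5$, while the elements of $\mathcal K_k$ and their derivatives on the cylinder are $O(r^2)$.

Adding the correction from Lemma 2 to $\vartheta\xi$ gives a linear map $f\mapsto(\varphi_f,Z_f)$ of norm at most $k^C$, with the required supports, such that $L_Y\varphi_f-\mathcal Q(Z_f,\psi_k)=f$.

**Step 3: contraction.** Put $\psi^a=\vartheta\psi^-+(1-\vartheta)\psi^+$ and $e=(L_Y-\frac\mu{16}\Delta)\psi^a$. The function $e$ is compactly supported in $A_k$, and $\|e\|_{H^1}\le k^{C-p}$. It suffices to solve

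$$
f=-e+\mathcal Q(Z_f,\psi^a-\psi_k+\varphi_f)+\tfrac\mu{16}\Delta\varphi_f \tag{12}
$$

in $\mathcal F$. Since $H^2$ is an algebra, $\mathcal Q$ maps $H_0^3(A_k)\times H^5(A_k)$ to $H_0^1(A_k)$ with norm at most $k^C$. For large $p$, the right side of (12) is therefore a contraction of the ball of radius $k^{-p/2}$. Its fixed point has $\|\varphi_f\|_{X^5}+\|Z_f\|_{H^3}\le k^{C-p/2}\le1$. ∎

### 4.3 Changing the Order of the Multipole

**Lemma 4.** *Let $k$ be large, let $q$ be an integer with $\frac12\sqrt k\le q\le k^{3/5}$, and let $0\le\mu\le1/k$. Put $k'=k-2q$ and $\rho=e^{-8/q}$. Then (10) has a smooth solution $(\Psi,Y)$ on $\{-10/q<x<2/q\}$ with*

$$
\operatorname{supp}Y\subset\{-6/q\le x\le-2/q\},\qquad\|Y\|_{C^j}\le Cq^2k^{j-2}\quad(0\le j\le3).
$$

*Moreover, for some $\gamma\in(0,e^{-k/q})$,*

$$
\|\Psi-\psi_k\|_{H^5(A_k)}+\|\gamma\Psi(\rho\,\cdot)-\psi_{k'}\|_{H^5(A_{k'})}\le e^{-k^{1/3}}+\mu k^C. \tag{13}
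$$

*Proof.* **Step 1: a model problem.** Consider

$$
(\partial_s-1)^2u_0=a(s)u_{-1},\qquad(\partial_s+1)^2u_{-1}=a(s)u_0, \tag{14}
$$

with $(u_0,u_{-1})=(e^s,0)$ to the left of the support of $a$. Let

$$
(y_1,y_2,y_3,y_4)=(u_0,\ u_0'-u_0,\ u_{-1},\ u_{-1}'+u_{-1}).
$$

First let $a$ consist of point masses $c_1,c_2,c_3$ at $s=-1,0,1$. Direct integration gives

$$
y(1+)=e^{-1}\big(\Theta,\ c_1c_2+c_3\Xi,\ \Xi,\ e^{-2}c_1+c_2+c_3\Theta\big),
$$

where $\Theta=e^2+c_1c_2$ and $\Xi=2e^{-2}c_1+c_2$. At $\mathbf c=(e^2,-1,e^2)$ this equals $e^{-1}(0,0,1,0)$, and the Jacobian of $(y_1,y_2,y_4)$ with respect to $\mathbf c$ has modulus $2e^{-3}$.

Replace the masses by fixed, sufficiently narrow smooth bumps. We obtain functions $a_{\mathbf c}\in C_c^\infty(-\frac32,\frac32)$, linear in $\mathbf c$, and a small closed ball of parameters with two properties:

- the map $\mathbf c\mapsto(y_1,y_2,y_4)(2)$ has nonzero degree at $0$ on this ball;
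- $|e^2y_3(2)-1|\le1/4$ on this ball.

**Step 2: reduction to the model for $\mu=0$.** Put $\kappa=k-q$, $\varepsilon=q/\kappa$, $s=qx+4$ and $j_l=(2l+1)\kappa-q$. Then $j_0=k'$ and $j_{-1}=-k$. We take

$$
Y=-\varepsilon^2a_{\mathbf c}(s)\sin2\kappa\theta,\qquad\Psi=e^{-\kappa x}\sum_{l\in\mathbb Z}u_l(s)\cos j_l\theta.
$$

The operator $L_Y$ preserves evenness in $\theta$ and shifts frequencies by $0$ or $\pm2\kappa$. After multiplication by $4r^4/(\kappa q)^2$, equation (10) becomes $P_l(\partial_s)u_l=(Gu)_l$, where

$$
P_l(\tau)=\frac{\varepsilon^2}4\prod_\pm(\tau-\tau_l^\pm)(\tau-\tau_l^\pm-2/q),\qquad\tau_l^\pm=\frac{\kappa\pm|j_l|}q.
$$

By (11), $G$ is a third-order operator in $\varepsilon\partial_s$ and $j_l/\kappa$ that couples neighbouring indices. Its coefficients are uniformly bounded, linear in $\mathbf c$, and supported in $|s|\le3/2$.

We compute the leading coupling between $l=0$ and $l=-1$. For $j=\kappa\pm q$, to leading order,

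$$
D(D-1)\big(e^{-\kappa x}u\cos j\theta\big)\sim\tfrac12\kappa^2e^{-\kappa x}u\,e^{-ij\theta},\qquad\bar DY\sim-i\kappa\varepsilon^2a_{\mathbf c}\cos2\kappa\theta.
$$

On the resulting term with $e^{-\kappa x+i(2\kappa-j)\theta}$, the operator $\bar D-1$ acts as $-\kappa$. Its contribution to $r^4\mathcal Q$ is $\frac14\kappa^4\varepsilon^2a_{\mathbf c}u\,e^{-\kappa x}\cos(2\kappa-j)\theta$. So both couplings in $G$ tend to $a_{\mathbf c}$ as $k\to\infty$. Also $P_0\to(\tau-1)^2$ and $P_{-1}\to(\tau+1)^2$.

To justify the limit, we use the Hilbert space $\mathcal H$ with norm $(\sum_l\|e^{-ms}u_l\|_{L^2}^2)^{1/2}$, where $m\ge4$. Here $\partial_s$ has symbol $\tau=m+i\xi$. Let $\Lambda$ be the multiplier $1+|l|+\varepsilon|\xi|$. If $\varepsilon m\le1$, then

$$
\|G\Lambda^{-3}\|\le C,\qquad|P_l|\ge c|\tau|^2\Lambda^2\ \ (l=0,-1),\qquad|P_l|\ge c\varepsilon^{-2}\Lambda^4\ \ (l\ne0,-1),
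$$

with constants independent of $m$. Fix $m$ so large that $\|GP^{-1}\|\le C(m^{-1}+\varepsilon^2)\le1/2$ for large $k$. Let $u^{in}$ have the single component $u^{in}_0=e^s$. Then

$$
u=u^{in}+P^{-1}f,\qquad f=(I-GP^{-1})^{-1}Gu^{in},
$$

is a real solution, and $\Psi$ is smooth by elliptic regularity. The source $f$ is bounded in $\mathcal H$ and supported in $|s|\le3/2$.

As $k\to\infty$, the operators $G\Lambda^{-3}$ and $\Lambda^3P^{-1}$ converge strongly, and the limit of the latter vanishes for $l\ne0,-1$. Each term of the Neumann series is a polynomial in $\mathbf c$. Hence $(u_0,u_{-1})$ converges in $L^2_{loc}$ to the solution of (14), uniformly on the parameter ball.

For $s>3/2$ the weight excludes the roots near $\tau_l^+$. So $u_0$ and $u_{-1}$ solve the second-order equations with roots $\tau_l^-$ and $\tau_l^-+2/q$. Their values and first derivatives at $s=2$ therefore converge as well.

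By stability of the degree, some $\mathbf c$ gives $y_1=y_2=y_4=0$ at $s=2$. Since $\tau_{-1}^-=-1$, we then have exactly

$$
u_0=0,\qquad u_{-1}=b_*e^{-s}\qquad\text{for }s\ge2,\qquad\tfrac12\le b_*\le2.
$$

**Step 3: the tails.** The symbols $1/P_l$ are holomorphic and uniformly bounded in $m\le\Re\tau\le1/\varepsilon$. For $l\ne0,-1$ the same holds in $|\Re\tau|\le1/\varepsilon$. As $f$ has compact support, we may shift the weight to the edges of these strips. Consequently,

$$
\|u-u^{in}\|_{L^2(s\le-3)}+\|(u_l)_{l\ne0,-1}\|_{L^2(s\ge3)}\le Ce^{-1/\varepsilon}.
$$

The annuli $A_k$ and $\rho A_{k'}$ lie at $s\approx4$ and $s\approx-4$, where $\Psi$ is biharmonic. Multiply $\Psi$ by $e^4/b_*$ and put $\gamma=b_*e^{-8}\rho^{k'}$. Interior estimates at scale $1/k$ bound the left side of (13) by $k^Ce^{-1/\varepsilon}\le e^{-k^{1/3}}$.

**Step 4: positive $\mu$.** Keep $Y$ and $\gamma$. Multiply the right side of (10) by a fixed cutoff in $s$ that equals $1$ on $[-6,6]$. In the above variables this adds a term $\mu G'u$ with $\|G'\Lambda^{-3}\|\le C$. A Neumann series solves $(P-G-\mu G')\tilde u=\mu G'u$ with $\|\Lambda^3\tilde u\|_{\mathcal H}\le C\mu$. Replace $u$ by $u+\tilde u$. The same interior estimates give (13). ∎

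### 4.4 The Core

**Lemma 5.** *For each $k\ge3$ there is a smooth solution $(\psi_c,Y_c)$ of $L_{Y_c}\psi_c=0$ on $\mathbb R^2$ such that $Y_c$ is radial and $(\psi_c,Y_c)=(\psi_k,0)$ for $r\ge1/2$. Near the origin, $Y_c$ is constant and, up to a dilation and a positive factor, $\partial^2\psi_c=z^{k-2}(i+|z|^2)$.*

*Proof.* Take $\psi=\Re(e^xF(x)e^{ik\theta})$ and $W=k\,\partial_xY$. By (11), the equation reads

$$
(\partial_x^2-(k+1)^2)(\partial_x^2-(k-1)^2)F+i\big[2(WF')'-W(F''+2F'+(k^2-1)F)\big]=0.
$$

Equivalently, $U=(F,F',F'',F'''+2iWF')$ solves $U'=(\mathsf A+iW\mathsf B)U$. With matrix units indexed by $0,\dots,3$,

$$
\mathsf A=E_{01}+E_{12}+E_{23}+2(k^2+1)E_{32}-(k^2-1)^2E_{30},
$$

$$
\mathsf B=-2E_{21}+E_{32}+2E_{31}+(k^2-1)E_{30}.
$$

Let $\Gamma$ be the semigroup of transfer matrices over intervals $[0,L]$, for all $L>0$ and real $W\in C_c^\infty(0,L)$. It suffices to show that $\Gamma=SL_4(\mathbb C)$. Indeed, we can then steer the state of the prescribed inner solution to that of $\psi_k$, and dilate.

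**Density.** The set $\mathfrak w=\{X:e^{tX}\in\overline\Gamma\text{ for all }t\ge0\}$ is a closed convex cone. Its edge $\mathfrak e=\mathfrak w\cap(-\mathfrak w)$ is a real Lie algebra, and $e^{\operatorname{ad}X}\mathfrak w=\mathfrak w$ for $X\in\mathfrak e$. Clearly $\mathsf A\in\mathfrak w$. Concentrating $W$ shows that $i\mathsf B\in\mathfrak e$.

Put $\mathsf C=E_{32}-E_{21}$. Matrix multiplication gives

$$
\operatorname{ad}_{\mathsf B}^3\mathsf A=-18E_{31},\quad\operatorname{ad}_{\mathsf B}^4\mathsf A=0,\quad[E_{31},\mathsf A]=\mathsf C,\quad[E_{31},\mathsf C]=0,\quad[\mathsf B,\mathsf C]=E_{31}.
$$

Take the leading term of $e^{t\operatorname{ad}X}\mathsf A$ as $t\to\pm\infty$, first for $X=i\mathsf B$ and then for $X=iE_{31}$. This yields $iE_{31}\in\mathfrak e$ and $i\mathsf C\in\mathfrak e$. Hence also $E_{31}=-[i\mathsf B,i\mathsf C]\in\mathfrak e$. So $E_{31}$ lies in the complex Lie algebra $\mathfrak h=\mathfrak e\cap i\mathfrak e$.

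Let $X\in\mathfrak h$, and let $\lambda$ be a real linear functional that is nonnegative on $\mathfrak w$. The function $t\mapsto\lambda(e^{t\operatorname{ad}X}\mathsf A)$ is harmonic and nonnegative on $\mathbb C$, hence constant. By separation, $[X,\mathsf A]\in\mathfrak h$. Thus $\mathfrak h$ contains $\mathsf C$, the matrix

$$
\mathsf D=[\mathsf C,\mathsf A]-2(k^2+1)E_{31}=\operatorname{diag}(0,1,-2,1),
$$

and $[\mathsf D,\mathsf A]$. Decomposing $\mathsf C$ and $[\mathsf D,\mathsf A]$ into eigenvectors of $\operatorname{ad}\mathsf D$ shows that $E_{32},E_{01},E_{12},E_{23},E_{30}\in\mathfrak h$. These generate $\mathfrak{sl}_4(\mathbb C)$, so $\Gamma$ is dense.

**Interior points.** The real Lie algebra $\mathfrak{sl}_4(\mathbb C)$ is simple, so it is spanned by $30$ conjugates of $\mathsf A$. By density we can choose $g_1,\dots,g_{30}\in\Gamma$ successively so that $t\mapsto g_1e^{t_1\mathsf A}\cdots g_{30}e^{t_{30}\mathsf A}$ has full rank at $t=(1,\dots,1)$. Hence $\Gamma$ contains a nonempty open set $O$. For every $g\in SL_4(\mathbb C)$ the set $gO^{-1}$ meets $\Gamma$, and so $g\in\Gamma$. ∎

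**Lemma 6.** *Fix $k\ge3$ and let $\mathbb D=\{r<1+1/k\}$. Let $(\psi^+,0)$ solve (10) on $A_k$ with zero flux. If $\mu+\|\psi^+-\psi_k\|_{H^5(A_k)}$ is small enough, then (10) has a solution*

$$
\big(\vartheta\psi_c+(1-\vartheta)\psi^++\varphi,\ Y_c+Z\big)
$$

*on $\mathbb D$, with $\varphi\in H_0^5(\mathbb D)$, $Z\in H_0^3(\mathbb D)$ and $\|Z\|_{H^3}\le1$.*

*Proof.* We claim that the map $(\varphi,Z)\mapsto L_{Y_c}\varphi-\mathcal Q(Z,\psi_c)$ takes $H_0^5(\mathbb D)\times H_0^3(\mathbb D)$ onto the mean-zero functions in $H_0^1(\mathbb D)$.

If $f\in H_0^1(\mathbb D)$ satisfies finitely many linear conditions, the Dirichlet problem for $L_{Y_c}\xi=f$ has a solution in $H^5$. Then $f-L_{Y_c}(\vartheta\xi)\in H_0^1(A_k)$, and Lemma 2 applies under eight further conditions. So the range has finite codimension and is closed.

Let the distribution $\chi$ annihilate the range. Then $L_{Y_c}^*\chi=0$, so $\chi$ is smooth. Since $\mathcal Q(\cdot,\psi_c)$ is formally symmetric, also $\mathcal Q(\chi,\psi_c)=0$.

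Near the origin $\chi$ is biharmonic. Write $\chi=h_1+\bar h_1+\bar zh_2+z\bar h_2$ with holomorphic $h_1,h_2$, where $h_2(0)=0$ and $h_2'(0)$ is real. After a dilation, $\mathcal Q(\chi,\psi_c)=0$ says that

$$
E=z^{k-1}\big(\overline{h_1'}+h_2+z\overline{h_2'}\big)+z^{k-2}(i+z\bar z)\big(\overline{h_1''}+z\overline{h_2''}\big)
$$

is real. It is divisible by $z$, hence by $\bar z$. The terms free of $\bar z$ and of degree at least $k$ give $h_2+zh_2'(0)=0$, so $h_2=0$. With $\bar h_1=\sum c_n\bar z^n$,

$$
E=\sum_nc_n\big(in(n-1)z^{k-2}\bar z^{n-2}+n^2z^{k-1}\bar z^{n-1}\big).
$$

As $E$ is real, only the powers $\bar z^{k-2}$ and $\bar z^{k-1}$ can occur. Thus $c_n=0$ for $n\ne0,k$. Both $c_k$ and $ic_k$ must be real, so $c_k=0$ too.

Hence $\chi$ is constant near the origin. Constants solve $L_{Y_c}^*\chi=0$, and this equation is a regular linear ODE in $r>0$ for each angular frequency. So $\chi$ is constant on $\mathbb D$, which proves the claim.

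The residual $e$ of $\psi^a=\vartheta\psi_c+(1-\vartheta)\psi^+$ is small in $H_0^1(\mathbb D)$. It has mean zero because the flux vanishes. Using a bounded right inverse of the above map, we solve (12), with $\psi_c$ in place of $\psi_k$, by contraction among mean-zero functions. ∎

### 4.5 Proof of Theorem 1

We first combine the pieces.

**Proposition 3.** *There are absolute constants $p',k_*,C$ with the following property. Let $K\ge k_*$ be an integer and let $0\le\mu\le K^{-p'}$. Let $(\psi^+,0)$ solve (10) on $\{1<r<2\}$ with zero flux and $\|\psi^+-\psi_K\|_{H^5(A_K)}\le K^{-p}$. Then (10) has a solution on $\{r<2\}$ that equals $(\psi^+,0)$ for $r>1+1/K$ and satisfies $\|\nabla Y\|_{L^\infty}\le C\log K$.*

*Proof.* Choose $p'\ge p$ and $k_*$ so that, for $k\ge k_*/2$ and $\mu\le k^{-p'}$, Lemmas 3 and 4 apply and the right side of (13) is at most $k^{-p}/2$. Define

$$
q(k)=\big\lfloor\min\{k^{3/5},\sqrt{k\log K}\}\big\rfloor,\qquad k_0=K,\qquad k_{j+1}=k_j-2q(k_j).
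$$

We stop at the first index $J$ with $k_J<k_*$. Then $k_J\ge k_*/2$.

At step $j$, Lemma 3 joins the current outer solution to the solution of Lemma 4 with $k=k_j$. We then rescale by $\psi\mapsto\gamma\psi(\rho\,\cdot)$, which decreases $\mu$. On $A_{k_{j+1}}$, the rescaled correction $\varphi$ has norm at most $C\gamma\le Ce^{-k_j^{2/5}}$. So the new solution is $k_{j+1}^{-p}$-close to $\psi_{k_{j+1}}$ there, if $k_*$ is large, and the induction continues.

Since $q$ is nondecreasing, the total logarithmic width is

$$
\sum_{j<J}\frac8{q(k_j)}=\sum_{j<J}\frac{4(k_j-k_{j+1})}{q(k_j)^2}\le16\int_1^K\Big(t^{-6/5}+\frac1{t\log K}\Big)dt\le C.
$$

Thus all radii are bounded below. Each stage has $r|\nabla Y|\le Cq^2/k\le C\log K$, and each gluing layer has $r|\nabla Z|\le C$. Their supports are disjoint.

Finally let $k=k_J$, and apply Lemma 3 with $(\psi^-,Y)=(\psi_k,0)$ and $r_0=0$. In $0<r<1$ the solution is $\psi=\psi_k+\varphi$ with $\|\varphi\|_{X^5}\le1$. It has zero flux, and

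$$
\|\rho^k\psi(\rho\,\cdot)-\psi_k\|_{H^5(A_k)}\le C\rho^{k-1/2}
$$

for small $\rho$. Only finitely many values of $k_J$ occur. Hence Lemma 6 applies with a fixed small $\rho$ and fills the remaining disc with a bounded velocity. ∎

We now prove Theorem 1. After a translation and a dilation, which change $\mu$ and $\|\hat y\|_{L^\infty}$ by fixed factors, the closed unit disc lies in $\Omega\setminus\overline\omega$.

Let $W_k=\nabla^\perp\psi_k+W_k'$, where $W_k'$ is the divergence-free solution of

$$
\Delta W_k'+\nabla\pi=\mu W_k'\ \text{ in }\Omega,\qquad W_k'=-\nabla^\perp\psi_k\ \text{ on }\partial\Omega.
$$

Since $r>1$ on $\partial\Omega$, we have $\|W_k'\|_{H^1}\le k^C$. In the unit disc $W_k'=\nabla^\perp\tilde\psi_k$, with $\|\tilde\psi_k\|_{H^5(r<3/4)}\le k^C$. The field $\nabla^\perp\psi_k$ is a harmonic gradient. So $W_k$ solves (7) with $\hat y=0$ in $\Omega\setminus\{0\}$ and vanishes on $\partial\Omega$. The function $\psi_k+\tilde\psi_k$ has zero flux.

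*Part (a).* Take $K=\lceil3e^{c_0\mathrm{Re}}\rceil$ and $\rho=1/e$. The function $\rho^K(\psi_K+\tilde\psi_K)(\rho\,\cdot)$ is $K^Ce^{-K}$-close to $\psi_K$ on $A_K$. If $c_0$ is small, then $\mu\le K^{-p'}$ and $C\log K\le\mathrm{Re}$. Apply Proposition 3 and scale back.

We obtain a steady flow $\hat y=\nabla^\perp Y$ satisfying (2), and a field $w\in V\cap H^4$ that equals $W_K$ for $r\ge1/2$. Equation (7) holds in the unit disc by (10), and it holds in $\Omega\cap\{r>1/2\}$. The overlap is connected, so the two pressures can be matched. Finally,

$$
\|w\|_{L^2(\omega)}\le K^C,\qquad\|w\|_{L^2(1/2<r<2/3)}\ge c(3/2)^K-K^C.
$$

After normalization, $\|w\|_{L^2(\omega)}\le e^{-K/3}$.

*Part (b).* Let $\mu=0$, $n=\lfloor e^{c_0\mathrm{Re}}\rfloor+1$, and $K_i=n^3+in^2$ for $0\le i<n$. Since $n>N$, some nontrivial combination $\sum c_iW_{K_i}$ is orthogonal to all actuators.

Consider the lines $x\mapsto\log|c_i|-K_ix$ with $c_i\ne0$. One of them, with index $i_0$, is maximal on a subinterval of $[-2,-1]$ of length $1/n$. The slopes differ by at least $n^2$. So at the midpoint $x_0$ this line exceeds all others by at least $n/2$.

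Put $K=K_{i_0}$ and $\rho=e^{x_0}$. Then $c_{i_0}^{-1}\rho^K\sum_ic_i(\psi_{K_i}+\tilde\psi_{K_i})(\rho\,\cdot)$ is $n^Ce^{-n/2}$-close to $\psi_K$ on $A_K$. Proposition 3 applies as before and leaves the field unchanged on $\omega$. ∎

## 5 Concluding remarks

Over the class (2), and for $\beta$ and $\delta$ as in Theorem 2, the worst-case stabilizing horizon for sufficiently fine grid actuators satisfies

$$
\log\log(\nu T^*)\asymp\mathrm{Re}.
$$

Adding actuators in $\omega$ or changing their shapes cannot lower this order. The lower bound holds for exact minimizers, so solving the subproblems more accurately does not help either.

The result is a worst-case statement in the supremum norm. Our flows are forced, depend on $\mathrm{Re}$, and oscillate on exponentially small scales. Theorem 2 therefore says nothing about one fixed smooth flow as $\nu\to0$, and it is consistent with the experiments in [1]. We leave open the optimal horizon under a bound on $\nabla\hat y$, as well as the best constants in the exponents.

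## Appendix A. Proof of Proposition 2

Write $R=\mathrm{Re}$ and extend $\hat y$ by zero to $t<0$. Let $P_{\mathcal U}$ be the $L^2$-projection onto the span of the actuators. We first prove the following estimate, with norms in $L^2(\mathbb R\times\Omega)$.

*Let $\xi\in L^2(\mathbb R;V)\cap H^1(\mathbb R;V')$ have bounded support in time and solve $-\partial_t\xi+\mathcal A\xi+\mathcal B^*\xi=f\in L^2(\mathbb R;H)$. Let $g=g(t)$ be Lipschitz with $|g'|\le2R^2$. Then*

$$
\|e^g\xi\|\le C_*\big(\|e^gf\|+\|e^gP_{\mathcal U}\xi\|\big),\qquad C_*=\exp(e^{CR}). \tag{A1}
$$

The field $w=e^g\xi$ solves

$$
-\partial_tw-\Delta w+\nabla\pi=F,\qquad|F|\le2R|\nabla w|+2R^2|w|+|e^gf|.
$$

Normalize $\|\nabla w\|=1$ and put $\sigma=\|e^gf\|+\|P_{\mathcal U}w\|$. We must show that $\sigma\ge\exp(-e^{CR})$, and we may assume $\sigma\le1$. We write $\|\cdot\|_B$ for the norm of $L^2(\mathbb R\times B)$. Let $\rho=c_1/R$ with a small constant $c_1$, and set

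$$
m(y,\varrho)=\|\nabla w\|_{B(y,\varrho)}+\rho^{-1}\|w\|_{B(y,\varrho)}+\sigma.
$$

Note that $m\le CR$.

**Step 1: a three-cylinder inequality.** We claim that, for an absolute $\theta\in(0,1)$,

$$
m(y,2\rho)\le C\,m(y,\rho)^\theta m(y,5\rho)^{1-\theta}\qquad\text{if }B(y,5\rho)\subset\Omega. \tag{A2}
$$

In the spirit of [9], we combine two classical Carleman estimates. Let $\phi=1/r$ and $\|\cdot\|_s=\|e^{s\phi}\cdot\|$. For large $s$, a scalar $\eta$ and a field $W$ supported in $\{1/2\le r\le4\}$ satisfy

$$
s^{1/2}\|\eta\|_s\le C(\|G\|_s+\|G_0\|_s)\quad\text{if }(\partial_t+\Delta)\eta=\operatorname{div}G+G_0, \tag{A3}
$$

$$
s\|W\|_s+\|\nabla W\|_s\le Cs^{1/2}(\|\operatorname{div}W\|_s+\|\operatorname{curl}W\|_s). \tag{A4}
$$

We recall the proofs. The conjugated operator $P_s=e^{s\phi}(\partial_t+\Delta)e^{-s\phi}$ has symmetric part $P_+=\Delta+s^2|\nabla\phi|^2$ and skew part $P_-=\partial_t-2s\nabla\phi\cdot\nabla-s\Delta\phi$. We have $\phi''\ge-r^{-3}$ and $\phi''(\nabla\phi,\nabla\phi)=2r^{-3}|\nabla\phi|^2$. So, on a fixed annulus,

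$$
([P_+,P_-]v,v)-6s(P_+v,r^{-3}v)\ge\int2r^{-3}\big(s|\nabla v|^2+s^3|\nabla\phi|^2v^2\big)-Cs\|v\|^2.
$$

Hence $s^{1/2}\|E_sv\|\le C\|P_sv\|$, where $E_s=(s^2-\Delta)^{1/2}$. Apply this to $\chi_1E_s^{-1}(e^{s\phi}\eta)$, where the cutoff $\chi_1$ equals $1$ near the support of $\eta$. The commutator $[P_s,\chi_1E_s^{-1}]$ is bounded on $L^2$ uniformly in $s$, so it can be absorbed. This gives (A3).

For (A4), view $W$ as a complex function, so that $2\partial W=\operatorname{div}W+i\operatorname{curl}W$. Integration by parts gives Hörmander's inequality $\|2\partial W\|_s^2\ge2s\int\Delta\phi\,|W|^2e^{2s\phi}$, and $\Delta\phi=r^{-3}$. The gradient bound then follows from the div–curl identity for $e^{s\phi}W$.

Now rescale parabolically so that $\rho=1$ and $y=0$. The coefficients of $w$ and $\nabla w$ in the bound for $F$ become $O(c_1)$. Let $\chi$ equal $1$ on $\{3/4\le r\le3\}$ and be supported in $\{1/2\le r\le4\}$. The vorticity solves $(\partial_t+\Delta)\operatorname{curl}w=-\operatorname{curl}F$. Apply (A3) to $\chi\operatorname{curl}w$ and (A4) to $\chi w$. This gives

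$$
s\|\chi w\|_s+\|\nabla(\chi w)\|_s\le Cc_1\big(\|\chi w\|_s+\|\nabla(\chi w)\|_s\big)+Cs^{1/2}\big(e^{2s}m(0,1)+e^{s/3}m(0,5)\big).
$$

For small $c_1$ the first term on the right is absorbed. Since $\phi\ge1/2$ for $r\le2$, we obtain

$$
m(0,2)\le C\big(e^{2s}m(0,1)+e^{-s/7}m(0,5)\big).
$$

Optimizing in $s$ proves (A2).

**Step 2: propagation to $\omega$.** The energy identity gives $1\le\|F\|\|w\|$, and hence $\|w\|\ge1/(4R)$. By Poincaré's inequality, the norm of $w$ on the boundary strip of width $5\rho$ is at most $C\rho\le1/(8R)$. So some point $y$ outside this strip has $m(y,\rho)\ge cR^{-C}$.

Let $y_0$ be the centre of $\omega$. Join $y_0$ to $y$ by at most $CR$ points outside the strip, with consecutive distances at most $\rho$. Iterating (A2) along this chain gives

$$
m(y_0,\rho)\ge\exp(-e^{C_2R}), \tag{A5}
$$

where $C_2=C_2(\Omega,\omega)$.

**Step 3: the cell averages.** Let $h=e^{-C_3R}$, and let $d$ be so large that the cells have diameter at most $h$. We use the interior estimate

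$$
\|\nabla w\|_{B(y,\varrho)}\le C\big(\varrho^{-1}\|w\|_{B(y,2\varrho)}+\varrho\|F\|_{B(y,2\varrho)}\big).
$$

To prove it for $\varrho=1$, take a spatial cutoff $\chi$. The right side bounds $(\partial_t+\Delta-1)(\chi\operatorname{curl}w)$ in $L^2(\mathbb R;H^{-2})$. By the Fourier transform it bounds $\chi\operatorname{curl}w$ in $L^2$, and the div–curl estimate gives the claim. The general case follows by scaling.

Take $\varrho=C_4h$ with a large constant $C_4$, and let $B(y,3\varrho)\subset\omega$. Poincaré's inequality on the cells gives $\|w\|_{B(y,2\varrho)}\le h\|\nabla w\|_{B(y,3\varrho)}+\sigma$. Therefore, for large $C_3$,

$$
\|\nabla w\|_{B(y,\varrho)}\le C(C_4^{-1}+\varrho R)\|\nabla w\|_{B(y,3\varrho)}+\frac{C\sigma}h\le\frac12\sup_{|y'-y|\le3\varrho}\|\nabla w\|_{B(y',\varrho)\cap\Omega}+\frac{C\sigma}h.
$$

Starting near $y_0$, this can be iterated $c/h$ times. Covering $B(y_0,\rho)$ by small balls, we obtain

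$$
m(y_0,\rho)\le h^{-C}\big(e^{-c/h}+\sigma\big).
$$

For $C_3$ large enough, comparison with (A5) gives $\sigma\ge\exp(-e^{CR})$. This proves (A1).

**Step 4: the half-line and duality.** Translate $t_0$ to $0$. Let $f\in L^2(0,\infty;H)$ have bounded support, and let $\xi$ be the solution of the backward equation that vanishes for large $t$. Put

$$
\Sigma=\|f\|_{L^2(0,\infty;H)}+\|P_{\mathcal U}\xi\|_{L^2((0,\infty)\times\Omega)},\qquad\Xi=\sup_{0\le t\le1}\|\xi(t)\|.
$$

For $L\ge1$, the backward energy inequality gives

$$
\Xi\le e^{R^2(L+1)}\big(\|\xi\|_{L^2(L,L+1;H)}+\Sigma\big).
$$

Apply (A1) to $\min\{t,1\}\xi$, extended by zero to $t<0$, with $g=2R^2\min\{t,L\}$. We get

$$
\|\xi\|_{L^2(L,L+1;H)}\le C_*\big(e^{2R^2(1-L)}\Xi+\Sigma\big).
$$

Choose $L$ with $R^2L=3R^2+\log(2C_*)$. The two estimates then give $\|\xi(0)\|\le\exp(e^{CR})\Sigma$.

By the Hahn–Banach theorem, for each $v_0\in H$ there is a pair $(\tilde v,u)\in L^2(0,\infty;H\times\mathbb R^N)$ of norm at most $\exp(e^{CR})\|v_0\|$ such that

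$$
(v_0,\xi(0))=\int_0^\infty\big((\tilde v,f)-(\mathbf Bu,\xi)\big)\,dt
$$

for all such $f$. The solution $v$ of the linear system with data $(v_0,u)$ satisfies the same identity. Hence $v=\tilde v$, and the proposition follows. ∎
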